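\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{\mbox{\sc opt}}
\renewcommand{\b}{\mathbf b}
\newcommand{\bi}{\mathbf b_{-i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\prob}[1]{\mathrm{Prob}\left[#1\right]}
\newcommand{\expec}[1]{\mathrm{E}\left[#1\right]}

\begin{document}

\title{Approximating the Optimal Revenue without Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Ventre showed that, for a digital good with valuations in $[1,H]$, a collusion-resistant lottery collects a $1/(1+\ln H)$ fraction of \opt, the sum of the valuations, and that no truthful lottery does better. They asked whether lotteries are what makes this benchmark attainable. We show that lotteries account only for an additive term that does not grow with the market. For $H\ge2$ and any number $n$ of bidders, there is a \emph{deterministic} truthful auction with revenue at least $\opt/(1+\ln H)-O(H\log^2H)$ on every bid vector. Any additive term valid for all $n$ must be $\Omega(H/\log^2H)$.

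The result follows from a general derandomization. Every collusion-resistant lottery for a digital good, with standard payments and valuations in $[0,H]$, is matched on every bid vector by a deterministic truthful auction up to an error of $O(H\log^2n)$. The error is independent of $n$ if, when the lottery is run as a random price, the payment of every bid has mean absolute deviation at least a fixed fraction of $H$. Earlier derandomizations, which cover all truthful auctions with integer bids, lose either a factor of $4$ or about $H\sqrt n$. Our auctions are not anonymous, and we do not claim that they run in polynomial time.
\end{abstract}

\section{Introduction}
The seller of a digital good can make any number of copies for free. The most she can hope to earn from $n$ buyers is \opt, the sum of their valuations. Goldberg and Ventre \cite{GV} determined how much of \opt\ she can guarantee when the valuations lie in $[1,H]$. The answer is a fraction $1/(1+\ln H)$, and it is attained by selling each buyer a probability of receiving the good. Their conclusions ask whether \opt\ becomes a usable benchmark because of the restricted domain or because of the lotteries.

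We study the quantitative form of this question: how much revenue must be given up, on the worst bid vector, if the auction may use neither lotteries nor coins? A natural guess is a loss of order $\sqrt n$. This is the typical fluctuation when the lottery is run as $n$ independent random prices, and it is also the loss in the best derandomization known to us \cite{BNW}. We prove that the loss is in fact bounded independently of $n$.

\subsection{Model and preliminaries}\label{sec:model}
Bidder $i\in\{1,\dots,n\}$ has a valuation in a domain $D_i\subseteq[0,H]$. We write $\b$ for the bid vector, $\bi$ for the bids other than $b_i$, and $\opt(\b)=\sum_ib_i$. Bidders are risk-neutral, and all auctions satisfy voluntary participation. An auction is \emph{deterministic} if all its win probabilities are $0$ or $1$ and it uses no coins. Throughout,
\[
\kappa=1+\ln H .
\]

As in \cite{GV}, and on the basis of the characterization in \cite{GH}, we identify \emph{collusion-resistant lotteries} with those in which the win probability of each bidder $i$ is a non-decreasing function $\lambda_i$ of $b_i$ alone. The functions $\lambda_i$ may differ between bidders. We always use the \emph{standard payments}
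\[
p_i(b)=\int_0^{\lambda_i(b)}Q_i(u)\,du,\qquad Q_i(u)=\inf\{b'\in D_i:\lambda_i(b')\ge u\},
\]
with $Q_i(u)=H$ if the set is empty. On a domain $[a,H]$ this is the familiar $b\lambda_i(b)-\int_a^b\lambda_i$.

For $u\in(0,1]$, the \emph{offer} $u$ gives bidder $i$ the good at price $Q_i(u)$ if $u\le\lambda_i(b_i)$, and otherwise gives and charges nothing. Each offer is a deterministic truthful mechanism for one bidder, and the lottery is the average of the offers. The \emph{spread} of a bid $b$ is the mean absolute deviation of its payment,
\[
\int_0^1\bigl|Q_i(u)\one[u\le\lambda_i(b)]-p_i(b)\bigr|\,du\ \le\ H/2 .
\]
If the offer to each bidder $i$ is a function of $\bi$, the resulting auction is deterministic and truthful.

A small example shows how such an auction can imitate a lottery. Take two bidders with domain $\{1,2\}$, and let $\lambda_i(1)=1/2$ and $\lambda_i(2)=1$. The lottery earns $b_1+b_2-1$. Now offer the price $b_2$ to the first bidder and the price $3-b_1$ to the second. On each of the four bid vectors the revenue is again $b_1+b_2-1$. The difficulty is to do something comparable for a continuum of bids and prices.

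\subsection{Our contribution}
Table \ref{table} lists the bounds. The main result is Theorem \ref{thm:main}. If every bid has spread at least $\gamma H$, where $\gamma=0$ is allowed, then a collusion-resistant lottery can be replaced by a deterministic truthful auction whose revenue differs from it by
\[
O\bigl(H\log^2\min\{n,1/\gamma\}\bigr)
\]
on every bid vector. There is no multiplicative loss, and the domains are arbitrary subsets of $[0,H]$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}
\hline
Revenue to be matched & Additive loss\\
\hline
Any collusion-resistant lottery & $O(H\log^2n)$ (Thm \ref{thm:main})\\
The same, with all spreads at least $\gamma H$ & $O(H\log^2(1/\gamma))$ (Thm \ref{thm:main})\\
Several goods, one of $q$ menus at random per bidder & $O(Hq^5\log^2(qn))$ (Thm \ref{thm:menus})\\
\hline
$\opt/(1+\ln H)$ on $[1,H]$, $H\ge2$ & $O(H\log^2H)$ (Thm \ref{thm:opt})\\
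 & $\Omega(H/\log^2H)^\star$ (Thm \ref{thm:lower})\\
\hline
\end{tabular}
\caption{The loss of deterministic truthful auctions on the worst bid vector, when payments are at most $H$. The bound marked `$\star$' is for the worst number of bidders.\label{table}}
\end{table}

Applied to the lottery of \cite{GV}, the theorem gives revenue $\opt/\kappa-O(H\log^2H)$ for $H\ge2$. So in a market of any size, lotteries are worth no more than $O(\log^2H)$ bidders of the highest valuation. The guarantee extends to limited supply and to every other downward-closed constraint on the set of winners (Theorem \ref{thm:dc}). It also complements the main message of \cite{GV}. There, a seller who uses lotteries obtains collusion-resistance for free. Here, a seller who gives up collusion-resistance obtains determinism almost for free. She cannot have both, as the best ratio is then $H$ (Theorem \ref{thm:lower}).

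The proof has later bidders cancel the rounding errors made on earlier ones. This cannot be done directly. Under the equal-revenue distribution all prices earn the same in expectation, so no choice of price is sure to recover a known deficit. A bidder can, however, cancel an error that \emph{depends on his own bid} in a random-looking way. We work out the error under each hypothesis about his bid, and tilt his offer against all of these errors at once. The tilt for the true hypothesis reduces the error. The other tilts add noise, which averages out over a block of bidders. We therefore make each offer depend on a coarse description of the later bids, and use the Lov\'asz Local Lemma to make this dependence look random on every bid vector. The error of each block then decays geometrically as later blocks work on it, and only the last few blocks contribute to the loss.

\paragraph{Roadmap.} Section \ref{sec:related} discusses earlier work, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:finite} contains the construction, for finite domains whose size may be polynomial in $n$. Section \ref{sec:general} extends it to arbitrary domains, and Section \ref{sec:opt} applies it to \opt. Section \ref{sec:conclusions} lists open problems.

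\subsection{Related works}\label{sec:related}
Worst-case revenue guarantees for digital goods go back to Goldberg et al.\ \cite{GHKSW}, who showed that anonymous deterministic auctions are not competitive. Aggarwal et al.\ \cite{AFGHIS} discovered that treating bidders asymmetrically can replace coins, and related this to hat puzzles. For bids in $\{1,\dots,H\}$, they turn a randomized auction with expected revenue $R(\b)$ into a deterministic one with revenue $R(\b)/4-O(H)$. Ben-Zwi, Newman and Wolfovitz \cite{BNW} improved this to $R(\b)-O(H\sqrt{n\log(Hn)})$, and Ben-Zwi and Newman \cite{BN} asked when the additive loss can be avoided. The derandomizations in \cite{AFGHIS,BNW} apply to all truthful auctions. Ours applies only to collusion-resistant ones, which by \cite{GV} is enough for \opt.

General-purpose rounding does not seem to give our bounds. On a domain of $d$ values each offer affects only $d$ bid vectors, so rounding in the style of Beck and Fiala \cite{BF} has an error that depends on $d$ but not on $n$. However, moving from an interval to a grid of $d$ values costs about $nH/d$. Balancing the two terms leaves a loss polynomial in $n$, even with the square-root bound provided by the recent proof of the Koml\'os conjecture \cite{GFL}.

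Two ingredients of our proof come from earlier work. Choosing a table of offers by the Local Lemma is the idea of \cite{BNW}. Biasing a random choice linearly against the accumulated error is the idea behind the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, which succeeds with high probability on a fixed input. We need one set of choices that works for all inputs.

In the Bayesian setting, Chen et al.\ \cite{CHLS} use the independent atomless types of other agents as a source of randomness. Their equivalence between stochastic and deterministic mechanisms holds in expectation over the types, whereas ours needs no prior. Optimal random prices for one buyer appear in Eren and Maglaras \cite{EM} for the ratio, and in Bergemann and Schlag \cite{BS} for the regret. Zhang \cite{Zhang} treats the regret with many bidders.

\section{Two simple lower bounds}\label{sec:lower}
We first show that a good deterministic auction must look at later bids, and that some additive loss is unavoidable.

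\begin{theorem}\label{thm:lower}
Consider a deterministic truthful auction for $n$ bidders with domain $[1,H]$.
\begin{enumerate}
\item[(i)] If the outcome for each bidder $i$ depends only on $b_1,\dots,b_i$, then on some bid vector the revenue is at most $\opt/H$. This includes deterministic collusion-resistant auctions.
\item[(ii)] In any case, on some bid vector the revenue is at most $\opt/\kappa-H/(\kappa(\kappa+1))+n$.
\end{enumerate}
\end{theorem}
\begin{proof}
By truthfulness and voluntary participation, a bidder who wins with bid $x$ pays at most $x$ when he bids $H$. For (i), choose the bids in order. Set $b_i=H$ if $i$ would win with bid $1$, and $b_i=1$ otherwise. Each bidder then pays at most $b_i/H$.

For (ii), let bidders $2,\dots,n$ bid $1$, so that they pay at most $n-1$ in total. Put $x=\max\{1,H/(\kappa+1)\}$. If bidder $1$ loses with bid $x$, let him bid $x$. He pays nothing, while $\opt/\kappa\ge H/(\kappa(\kappa+1))$. Otherwise let him bid $H$. He pays at most $1+H/(\kappa+1)$, while $\opt/\kappa\ge H/\kappa$.
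\end{proof}

\section{The case of finite domains}\label{sec:finite}
The construction uses little about prices, so we present it abstractly. Bidder $i$ has a finite set $X_i$ of bids and a probability space $(U_i,\mu_i)$ of offers. With bid $x$ and offer $u$ he pays $r_i(x,u)\in[0,1]$, a measurable function of $u$. With expectations over $u\sim\mu_i$, let
\[
f_i(x)=\expec{r_i(x,u)},\qquad \sigma_i(x)=\expec{\,|r_i(x,u)-f_i(x)|\,}.
\]
Write $[k]=\{1,\dots,k\}$. We call bidder $i$ \emph{$k$-steerable} if there are functions $g_{i,1},\dots,g_{i,k}:U_i\to[-1,1]$ of mean zero such that the numbers
\[
\varphi_{i,\alpha}(x)=\expec{r_i(x,u)g_{i,\alpha}(u)},\qquad w_i(x)=\max_{\alpha\in[k]}\varphi_{i,\alpha}(x)
\]
satisfy
\begin{equation}\label{eq:steer}
|\varphi_{i,\alpha}(x)|\le w_i(x)\quad\text{and}\quad \sigma_i(x)\le k\,w_i(x)\qquad\text{for all }x\in X_i,\ \alpha\in[k].
\end{equation}
In words, for each bid one of $k$ fixed tilts of $\mu_i$ raises the expected payment by an amount comparable to the spread. We call $w_i(x)\in[0,1]$ the \emph{weight} of $x$, and the first $\alpha$ attaining the maximum its \emph{colour}. When the bid vector is clear, $w_i$ and $c_i$ denote the weight and colour of $b_i$.

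\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $M\ge(Ck)^{24}$ be integers, and put $N(i)=M+n-i$. Suppose that every bidder $i$ is $k$-steerable and has $|X_i|\le N(i)^k$. Suppose also that
\begin{center}
(a) $M\ge n$, \qquad or \qquad (b) $\sigma_i(x)\ge M^{-1/2}$ for all $i$ and all $x\in X_i$.
\end{center}
Then there are offers $u_i(\bi)\in U_i$ such that, for every bid vector $\b$,
\[
\Bigl|\sum_{i=1}^n\bigl(r_i(b_i,u_i(\bi))-f_i(b_i)\bigr)\Bigr|=O(k^5\log^2M).
\]
\end{theorem}
\begin{proof}
We cut the bidders into blocks and define what each offer may depend on. We then round a single block (Lemma \ref{le:table}) and arrange for later blocks to cancel its error (Lemma \ref{le:decay}).

\medskip\noindent{\bf Blocks.}
To an integer $N\ge M$ associate
\[
\Lambda=1+\lceil\log_2N\rceil,\qquad K=10^6k^5\Lambda^2 .
\]
Since $k^6\le N^{1/4}/C^6$ and $\Lambda^3=O(N^{1/4})$, we can fix $C\ge1$ so that
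\begin{equation}\label{eq:large}
(12\Lambda+4)(kK+1)\le\sqrt N/2\qquad\text{for all }N\ge M.
\end{equation}
In particular $2k^2\le K\le N$.

A bid vector determines consecutive intervals of bidders $B_1,\dots,B_T$, called \emph{blocks}, as follows. If $B_t$ starts at $a_t$, let $N_t=N(a_t)$, with associated numbers $\Lambda_t$ and $K_t$. The block ends as soon as its total weight reaches $K_t$, or at bidder $n$. So every block has weight less than $K_t+1$, and for $t<T$ its weight is at least $K_t$. Put $B_t=\emptyset$ for $t>T$, and
\[
S_t=B_t\cup B_{t+1}\cup B_{t+2}\cup B_{t+3}.
\]
The bids $b_1,\dots,b_{a_t-1}$ form the \emph{history} of $B_t$. The history of the block containing $i$ is determined by $b_1,\dots,b_{i-1}$.

\begin{claim}\label{cl:slow}
If $s\le t\le\min\{T,s+12\Lambda_s+3\}$, then $K_s/2\le K_t\le K_s$. Moreover $N_T\le2M$.
\end{claim}
\begin{proof}
The numbers $K_t$ do not increase with $t$. For the lower bound it suffices to show $N_t\ge N_s/2$, since then $\Lambda_t\ge\Lambda_s-1\ge3\Lambda_s/4$. In case (a) all $N(i)$ lie in $[M,2M]$, and both assertions follow. In case (b) every weight is at least $1/(k\sqrt{N_s})$, so each block from $B_s$ onwards has at most $(kK_s+1)\sqrt{N_s}$ members. By \eqref{eq:large}, any $12\Lambda_s+4$ of these blocks together have at most $N_s/2$ members. Hence $N_t\ge N_s/2$. Taking $s=T$ also gives $N_T-M<|B_T|\le N_T/2$.
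\end{proof}

\noindent{\bf Views.}
Fix a history, and write $B,a,N,\Lambda,K$ for the block $B_t$ that follows it and its parameters. Of these, only $B$ depends on the remaining bids. For $j\ge a$, the \emph{level} $\ell_j$ is the smallest power of two that is at least $\max\{w_j,1/N\}$. There are at most $\Lambda$ possible levels, and $w_j\le\ell_j\le2w_j+2/N$. For $i\in B$ define
\[
I(i)=\Bigl\{j\in[a,n]:\ \sum_{a\le j'<j,\ j'\ne i}\ell_{j'}<2K+2\Bigr\}.
\]
This is an interval starting at $a$, and it can be computed without $b_i$. We have
\[
B\subseteq I(i)\subseteq S_t .
\]
Indeed, for $j\in B$ the sum has at most $N$ terms, whose weights add up to less than $K$. For $j$ after $S_t$ the sum is at least $K+3K/2-1\ge2K+2$, by Claim \ref{cl:slow}. Furthermore, a bidder $j$ after $B$ lies in $I(i)$ exactly when $\sum_{a\le j'<j}\ell_{j'}<2K+2+\ell_i$. So, for a given bid vector, all members of $B$ of the same level $\ell$ have the same interval. We call it $I^\ell$, and we call the set of these members $B^\ell$.

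A \emph{view} is a quadruple $v=(i,I,\b_{I\setminus i},z)$. Here $I$ is an interval that starts at $a$ and contains $i$, the vector $\b_{I\setminus i}$ gives bids to the other bidders in $I$, and $z$ is any string of colours for the bidders after $I$. A \emph{table} assigns an offer $u(v)\in U_i$ to each view. The auction will have one table per history. Bidder $i\in B$ receives the offer of his \emph{actual view}, which consists of $I(i)$ and the actual bids and colours. This offer is a function of $\bi$, as required.

\medskip\noindent{\bf Rounding one block.}
Let $G$ be a real function on the colour strings of the bidders in $[a,n]$, with $\|G\|_\infty\le K/k$. It will represent the error that this block is asked to cancel. A view $v$ of bidder $i$ determines a colour string $c_{-i}$ on $[a,n]\setminus\{i\}$. Let $\mu_v$ have density
\[
1-\frac1K\sum_{\alpha\in[k]}G(\alpha,c_{-i})\,g_{i,\alpha}
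\]
with respect to $\mu_i$, where $(\alpha,c_{-i})$ has $\alpha$ in position $i$. The density lies in $[0,2]$ and has mean $1$. The expected payment of a bid $x$ under $\mu_v$ is
\begin{equation}\label{eq:tilt}
f_v(x)=f_i(x)-\frac1K\sum_{\alpha\in[k]}G(\alpha,c_{-i})\,\varphi_{i,\alpha}(x).
\end{equation}
Take a table, a bid vector extending the history, and a level $\ell$ that occurs in $B$. For a colour string $z$ on the bidders after $I^\ell$, put $v_{i,z}=(i,I^\ell,\b_{I^\ell\setminus i},z)$ and
\[
e^\ell(z)=\sum_{i\in B^\ell}\bigl(r_i(b_i,u(v_{i,z}))-f_{v_{i,z}}(b_i)\bigr),
\qquad W^\ell=\frac K\Lambda+\sum_{i\in B^\ell}w_i .
\]
Note that $\sum_\ell W^\ell\le3K$.

We need $e^\ell$ to be small, and its signed averages to be smaller still. A \emph{probe} on an interval $S$ is a function $y:[k]^S\to\mathbb R$ with $\|y\|_1\le k$ and $\|y\|_\infty\le2/K$, such that any two strings in its support differ in at most two positions. Let $\delta_z$ be the indicator function of the string $z$. For $m\ge0$, an \emph{$m$-test} on the bidders after $I^\ell$ is a product
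\[
Y=\delta_{z'}\otimes y_1\otimes\dots\otimes y_m\otimes\delta_{z''}
\]
over a partition of these bidders into $m+2$ consecutive, possibly empty, intervals, where $y_1,\dots,y_m$ are probes.

\begin{lemma}\label{le:table}
For every history and every $G$ with $\|G\|_\infty\le K/k$ there is a table such that
\begin{equation}\label{eq:test}
\Bigl|\sum_zY(z)e^\ell(z)\Bigr|\le 2^{-m}\,\frac{W^\ell}{12k}
\end{equation}
for all bid vectors extending the history, all levels $\ell$ occurring in $B$, all $0\le m\le3\Lambda$ and all $m$-tests $Y$.
\end{lemma}
\begin{proof}
Since $kK/2$ is an integer, every probe is a convex combination of probes whose non-zero values are all $\pm2/K$. A test is linear in each of its probes, so we consider only probes of this kind. Each has at most $kK/2$ strings in its support.

Draw the offers $u(v)\sim\mu_v$ independently. A \emph{bad event of order $m$} is a violation of \eqref{eq:test} by an $m$-test. It is specified by $I^\ell$, the bids in $I^\ell$, the level $\ell$ and the test $Y$. These data determine $B^\ell$, because $B\subseteq I^\ell$. Put
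\[
\theta_m=400k^2\Lambda\Bigl(\frac K{8k}\Bigr)^m .
\]

We first bound the probability of a bad event. The views $v_{i,z}$ are distinct for distinct pairs $(i,z)$. So the sum in \eqref{eq:test} consists of independent terms of mean zero, each of absolute value at most $\beta=(2/K)^m$. The density of $\mu_v$ is at most $2$, so the variance of $r_i(b_i,u(v))$ is at most $2\sigma_i(b_i)\le2kw_i$. Every probe has $\|y\|_2^2\le2k/K$. Hence the total variance is at most $V=2kW^\ell(2k/K)^m$. Let $\tau$ be the right-hand side of \eqref{eq:test}. Bernstein's inequality bounds the probability by $2\exp(-\tau^2/(2V+2\beta\tau/3))$, and
\[
\frac{\tau^2}{2V+2\beta\tau/3}\ge\frac{\tau^2}{5kW^\ell(2k/K)^m}
=\frac{W^\ell}{720k^3}\Bigl(\frac K{8k}\Bigr)^m\ge3\theta_m,
\]
since $W^\ell\ge K/\Lambda=10^6k^5\Lambda$. So a bad event of order $m$ has probability at most $\exp(-2\theta_m)$.

Next we count the bad events of order $m$ that involve a given view $(i,I,\b_{I\setminus i},z)$. Such an event has $I^\ell=I$, and $\ell$ is the level of $b_i$. It is therefore determined by $b_i$, for which there are at most $N^k$ choices, and by an $m$-test whose support contains $z$. There are at most $N^{m+1}$ partitions into intervals, and $z$ then determines $z'$ and $z''$. Each probe is described by a list of $kK/2$ signed strings, with repetitions allowed, each within distance two of the corresponding part of $z$. There are at most $2(kN)^2\le N^3$ such signed strings. The number of events is thus at most
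\[
N^{k+m+1+3kKm/2}\le\exp\bigl(2k\Lambda(1+Km)\bigr)\le\exp(\theta_m/2).
\]
For $m\ge1$ the last step uses $(K/(8k))^m\ge mK/(8k)$.

The Local Lemma \cite[Lemma 5.1.1]{AS} states that finitely many events, determined by independent variables, can all be avoided if there are numbers $x_E\in[0,1)$ with $\prob{E}\le x_E\prod_{E'}(1-x_{E'})$ for every $E$. The product is over the other events that share a variable with $E$. Take $x_E=\exp(-\theta_m)$ for events of order $m$. By the count above, the numbers $x_{E'}$ of the events involving any one view add up to at most
\[
\sum_{m\ge0}\exp(-\theta_m/2)\le2\exp(-200k^2\Lambda).
\]
Since $m\le3\Lambda$, the number of views involved in an event $E$ of order $m$ is at most
\[
N\Bigl(\frac{kK}2\Bigr)^m=N(4k^2)^m\Bigl(\frac K{8k}\Bigr)^m\le\exp(13k^2\Lambda)\Bigl(\frac K{8k}\Bigr)^m .
\]
So the numbers $x_{E'}$ of the events sharing a view with $E$ add up to at most $\theta_m/2$. Using $1-x\ge\exp(-2x)$ for $0\le x\le1/2$, we obtain $x_E\prod_{E'}(1-x_{E'})\ge\exp(-2\theta_m)\ge\prob E$. Hence some table avoids all bad events.
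\end{proof}

\noindent{\bf Passing the error on.}
It remains to choose $G$ for each history. The error of $B_s$ depends on the exact bids only up to the end of $S_s$, and on the later bids only through their colours. We hand it to $B_{s+4}$, hand what is left to $B_{s+8}$, and so on for at most $3\Lambda_s$ steps.

Fix a bid vector with colour string $c$, and write $c$ also for its restrictions. Let $Z_t$ be the set of colour strings on the bidders after $S_t$. If there are no such bidders, $Z_t$ consists of the empty string. For $t\le T$ define a function on $[k]^{S_t}$ by
\[
y_t=\delta_c-\frac1{K_t}\sum_{i\in B_t}\sum_{\alpha\in[k]}\varphi_{i,\alpha}(b_i)\,\delta_{(\alpha,c_{-i})}.
\]
Every string in its support is within distance one of $c$. Let $W<K_t+1$ be the weight of $B_t$. Since $\varphi_{i,c_i}(b_i)=w_i$, we have $y_t(c)=1-W/K_t$. This is the cancellation for which the blocks were designed. By \eqref{eq:steer}, the other values of $y_t$ are at most $1/K_t$ in absolute value, and their absolute values add up to at most $(k-1)W/K_t$. Therefore
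\begin{equation}\label{eq:y}
\|y_t\|_1\le k\quad\text{for }t\le T,\qquad\qquad\|y_t\|_\infty\le1/K_t\quad\text{for }t<T .
\end{equation}
For a function $F$ on $[k]^{S_t}\times Z_t$, let $P_tF$ be the function on $Z_t$ given by $(P_tF)(z)=\sum_{z'}y_t(z')F(z',z)$.

Once the table of $B_s$ has been chosen, with error functions $e^\ell$, define functions $R_{s,m}$ on $Z_{s+4m}$ by
\[
R_{s,0}(z)=\sum_\ell e^\ell(c_{S_s\setminus I^\ell},z),\qquad
R_{s,m}=P_{s+4m}R_{s,m-1}\quad\text{for }1\le m\le m(s),
\]
where $m(s)=\min\{3\Lambda_s,\lfloor(T-s)/4\rfloor\}$. The table of $B_t$ is obtained by applying Lemma \ref{le:table} to
\begin{equation}\label{eq:G}
G_t=\sum_{\substack{s\ge1,\ 1\le m\le3\Lambda_s\\ s+4m=t}}R_{s,m-1},
\end{equation}
which is a function of the colours of the bidders in $[a_t,n]$. For $t\le4$ it is zero. The next lemma shows that this defines one table for each history, by induction on the length of the history.

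\begin{lemma}\label{le:decay}
If the table of $B_s$ satisfies Lemma \ref{le:table}, then
\begin{equation}\label{eq:decay}
\|R_{s,m}\|_\infty\le2^{-m}\frac{K_s}{4k}
\end{equation}
for $m=0$ and for all $1\le m\le m(s)$ with $s+4m<T$. If this holds for all $s<t$, then $G_t$ depends only on the history of $B_t$, and $\|G_t\|_\infty\le K_t/k$.
\end{lemma}
\begin{proof}
By \eqref{eq:y} and Claim \ref{cl:slow}, the functions $y_{s+4},\dots,y_{s+4m}$ are probes for the parameter $K_s$. The value $R_{s,m}(z)$ is the sum over $\ell$ of the inner product of $e^\ell$ with the $m$-test
\[
\delta_{c_{S_s\setminus I^\ell}}\otimes y_{s+4}\otimes\dots\otimes y_{s+4m}\otimes\delta_z .
\]
Summing \eqref{eq:test} over $\ell$ gives \eqref{eq:decay}.

Each term of \eqref{eq:G} is determined by an earlier table and the bids up to the end of $S_{t-4}$. These bids are exactly the history of $B_t$. Each term also satisfies \eqref{eq:decay}, and $K_s\le2K_t$ by Claim \ref{cl:slow}. So $\|G_t\|_\infty\le\sum_{m\ge1}2^{-(m-1)}K_t/(2k)=K_t/k$.
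\end{proof}

\noindent{\bf The total error.}
Let $u_i$ be the offer of the actual view of bidder $i$. By \eqref{eq:tilt} and the definition of $y_t$,
\[
\sum_{i\in B_t}\bigl(r_i(b_i,u_i)-f_i(b_i)\bigr)=R_{t,0}(c)+(P_tG_t)(c)-G_t(c).
\]
Sum over $t$ and substitute \eqref{eq:G}. The terms telescope:
\[
\sum_{i=1}^n\bigl(r_i(b_i,u_i)-f_i(b_i)\bigr)
=\sum_{s=1}^T\Bigl(R_{s,0}(c)+\sum_{m=1}^{m(s)}\bigl(R_{s,m}(c)-R_{s,m-1}(c)\bigr)\Bigr)
=\sum_{s=1}^TR_{s,m(s)}(c).
\]
We have $|R_{s,m(s)}(c)|\le2^{-m(s)}K_s/2$. This is immediate from \eqref{eq:decay} unless $m(s)\ge1$ and $s+4m(s)=T$. In that case it follows from \eqref{eq:decay} for $m(s)-1$ together with $\|y_T\|_1\le k$.

If $m(s)=3\Lambda_s$, the bound is at most $K_s/N_s^3\le N_s^{-2}$. The $N_s$ are distinct integers greater than $1$, so these terms add up to at most $1$. For every other $s$ we have $m(s)=\lfloor(T-s)/4\rfloor<3\Lambda_s$, and so $K_s\le2K_T$ by Claim \ref{cl:slow}. Each value of $m(s)$ occurs for at most four such $s$, so these terms add up to at most $8K_T$. The total error is at most $8K_T+1$, which is $O(k^5\log^2M)$ because $N_T\le2M$.
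\end{proof}

\section{Arbitrary domains}\label{sec:general}
To apply Theorem \ref{thm:finite} to lotteries we need a bound on $k$ that does not depend on the distribution of prices. It turns out that four intervals of offers are always enough.

\begin{lemma}\label{le:steer}
Let $Q:(0,1]\to[0,1]$ be non-decreasing. A bidder with bids $x\in[0,1]$, uniform offers $u\in(0,1]$ and payments $r(x,u)=Q(u)\one[u\le x]$ is $28$-steerable.
\end{lemma}
\begin{proof}
Let $m=Q(1/2)$. By continuity there is $x^*\in[3/4,1]$ with
\[
\int_{3/4}^{x^*}(Q-m)=m(1-x^*).
\]
Call the common value $\tau$. Let $J_1,\dots,J_4$ be the intervals $(0,1/2]$, $(1/2,3/4]$, $(3/4,x^*]$ and $(x^*,1]$. We use the eight functions $\pm(\one_{J_j}-|J_j|)$ and twenty zero functions. Fix $x$, and write $r=r(x,\cdot)$ and $f=\int r$. The weight of $x$ is $w=\max_j|\int_{J_j}(r-f)|$. The first condition in \eqref{eq:steer} is clear, and we must show that $\int|r-f|\le28w$.

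If $x\le3/4$, then $r$ vanishes on $J_3\cup J_4$. So $f/4\le2w$, and $\int|r-f|\le2f\le16w$.

Now let $x>3/4$. Then $r\le m$ on $J_1$ and $r\ge m$ on $J_2$, which gives $|f-m|\le4w$. The numbers $A_j=\int_{J_j}(r-m)$ therefore satisfy $\sum_j|A_j|\le8w$. If $x\le x^*$, then $r-m$ has constant sign on each of $J_1,J_2,J_4$, and its positive part on $J_3$ has integral at most $\tau=|A_4|$. If $x>x^*$, then it has constant sign on each of $J_1,J_2,J_3$, and its negative part on $J_4$ has integral at most $\tau=|A_3|$. In both cases $\int|r-m|\le\sum_j|A_j|+2\tau\le24w$. Hence $\int|r-f|\le28w$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a collusion-resistant lottery with standard payments for $n\ge2$ bidders with domains in $[0,H]$. Let $\gamma\ge0$ be such that every bid has spread at least $\gamma H$. There is a deterministic truthful auction whose revenue on every bid vector $\b$ differs from $\sum_ip_i(b_i)$ by
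\[
O\bigl(H\log^2\min\{n,1/\gamma\}\bigr).
\]
Here $1/0=\infty$, and the implied constant is absolute.
\end{theorem}
\begin{proof}
Scale so that $H=1$. Let $\nu=\min\{n,1/\gamma\}\ge2$, $k=28$ and $M=\lceil\max\{(Ck)^{24},4\nu^2\}\rceil$. We discretize each bidder at his own resolution $d_i=N(i)^2$.

Let the abstract offer $u$, uniform in $(0,1]$, stand for the offer $\lceil d_iu\rceil/d_i$ of Section \ref{sec:model}. A bid $b$ wins under it exactly when $u\le x$, where $x=\lfloor d_i\lambda_i(b)\rfloor/d_i$. Let $X_i$ be the set of values $x$ that arise in this way, so that $|X_i|\le d_i+1\le N(i)^k$. The payment is exactly
\[
r_i(x,u)=Q_i\bigl(\lceil d_iu\rceil/d_i\bigr)\,\one[u\le x],
\]
and the bidder is $k$-steerable by Lemma \ref{le:steer}.

Since $Q_i$ is monotone with values in $[0,1]$, the $L_1$-distance between $r_i(x,u)$ and $Q_i(u)\one[u\le\lambda_i(b)]$, as functions of $u$, is at most $2/d_i$. So $|f_i(x)-p_i(b)|\le2/d_i$ and $\sigma_i(x)\ge\gamma-4/d_i$. If $\nu=n$, condition (a) of Theorem \ref{thm:finite} holds. Otherwise $\gamma\ge2M^{-1/2}$, and condition (b) holds because $4/d_i\le M^{-1/2}$. The theorem provides offers that depend only on the other bids and have error $O(\log^2\nu)$. The discretization adds at most $\sum_i2/N(i)^2\le1$.
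\end{proof}

\paragraph{Several goods.} The construction is not tied to one-parameter bidders. Suppose that there are several digital goods and that bidders have arbitrary valuations for bundles. A \emph{menu} is a price list for bundles, with the empty bundle free. The bidder receives his preferred bundle, with ties broken by a fixed rule.

\begin{theorem}\label{thm:menus}
Suppose that each bidder is shown a random menu, drawn from a fixed distribution over at most $q\ge2$ menus with prices in $[0,H]$. The distributions may differ between bidders. There is a deterministic truthful auction whose revenue on every valuation profile is within $O(Hq^5\log^2(qn))$ of the expected revenue of this mechanism.
\end{theorem}
\begin{proof}
Scale so that $H=1$, and let $k=3q$ and $M=\lceil\max\{n,(Ck)^{24}\}\rceil$. The offers are the menus. Describe a valuation of bidder $i$ by its payments under his menus, rounded down to multiples of $N(i)^{-2}$. This leaves at most $(N(i)^2+1)^q\le N(i)^k$ descriptions, and it changes both the actual and the expected revenue by at most $1$. Use the functions $\pm(\one_{\{u\}}-\mu_i(u))$ for the menus $u$, padded with zero functions. They give the values $\varphi=\pm\mu_i(u)(r_i(x,u)-f_i(x))$, so $\sigma_i(x)\le q\,w_i(x)$. Theorem \ref{thm:finite} applies, with condition (a).
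\end{proof}

\section{Deterministic auctions and the optimal revenue}\label{sec:opt}
We now return to the question of \cite{GV}.

\begin{theorem}\label{thm:opt}
For every $H\ge2$ and every $n$, there is a deterministic truthful auction for the domain $[1,H]$ whose revenue on every bid vector $\b$ is within $O(H\log^2H)$ of $\opt(\b)/(1+\ln H)$.
\end{theorem}
\begin{proof}
For $n=1$ any posted price will do, so let $n\ge2$. The lottery of \cite{GV} has $\lambda_i(b)=(1+\ln b)/\kappa$. Thus $Q_i(u)=\max\{1,e^{\kappa u-1}\}$ and $p_i(b)=b/\kappa$. Under the offers $u\le1/(4\kappa)$ every bid pays $1$. Under the offers $u>1-1/(4\kappa)$ every bid pays either $0$ or at least $He^{-1/4}>3/2$. The payments on these two intervals differ by at least $1/2$, so every bid has spread at least $1/(8\kappa)$. Apply Theorem \ref{thm:main} with $\gamma=1/(8\kappa H)$.
\end{proof}

No truthful lottery, and hence no deterministic truthful auction, has ratio below $\kappa$ \cite{GV}. Since $\opt\ge n$, Theorem \ref{thm:opt} shows that the best deterministic ratio is
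\[
1+\ln H+O\Bigl(\frac{H\log^4H}{n}\Bigr)
\]
whenever $H\ge2$ and $n$ exceeds a suitable constant times $H\log^3H$.

\paragraph{Limited supply.} Let $\mathcal F$ be a non-empty family of sets of bidders that is closed under taking subsets, and suppose that the winners must form a set in $\mathcal F$. The optimal revenue is then $\opt_{\mathcal F}(\b)=\max_{S\in\mathcal F}\sum_{i\in S}b_i$. A standard composition argument (see, e.g., \cite{AH}) carries our guarantee over.

\begin{theorem}\label{thm:dc}
For every such $\mathcal F$ and every $H\ge2$, there is a deterministic truthful auction for the domain $[1,H]$ whose winners form a set in $\mathcal F$ and whose revenue is always at least $\opt_{\mathcal F}(\b)/(1+\ln H)-O(H\log^2H)$.
\end{theorem}
\begin{proof}
For each $S\in\mathcal F$ fix an auction $A_S$ for the bidders in $S$, as in Theorem \ref{thm:opt}. Let $S(\b)$ be the first optimal set in a fixed order on $\mathcal F$. Serve the winners of $A_{S(\b)}$, and charge each the infimum of the bids with which he would be served.

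If a member of $S(\b)$ raises his bid, $S(\b)$ does not change. So the allocation is monotone, and the auction is truthful. For the same reason, for fixed $\bi$, all bids with which $i$ is served lead to the same set $S$ and win in $A_S$. Hence each winner pays at least his price in $A_{S(\b)}$, and the bound follows from Theorem \ref{thm:opt}.
\end{proof}

\paragraph{Regret.} One may also measure the difference between \opt\ and the revenue. On the domain $[0,1]$, the lottery $\lambda_i(b)=\max\{0,1+\ln b\}$ of \cite{BS} has $p_i(b)=\max\{0,b-1/e\}$. Its worst-case regret is $n/e$, which is optimal among truthful lotteries \cite{Zhang}. By Theorem \ref{thm:main}, a deterministic truthful auction has regret at most $n/e+O(\log^2n)$ on every bid vector.

\section{Conclusions}\label{sec:conclusions}
For valuations in $[1,H]$, it is the bounded domain that makes \opt\ a usable benchmark. For a fixed $H\ge2$, lotteries improve the guarantee of truthful auctions only by an additive constant. Their real benefit is that they give this guarantee together with anonymity, online operation and collusion-resistance.

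Several questions remain. We do not know whether the logarithms in Theorem \ref{thm:main} are needed, and an error of $O(H)$ may be possible for all collusion-resistant lotteries. Our lower bound on the additive loss uses few bidders, so the loss might even tend to zero as $n$ grows with $H$ fixed. The tables in Lemma \ref{le:table} are obtained by an existence argument, and it would be useful to compute the offers in polynomial time. Finally, the proof relies on each bidder's distribution of offers being fixed in advance. It would be interesting to know how far it extends to lotteries that depend smoothly on the other bids.

\end{document}
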